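# Minimax rates for single-index nearest neighbour imputation under overlap in projections

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nearest neighbour imputation (NNI) on a known index needs respondents at each value of the index, but not at each value of the covariate. We determine how much of this advantage remains when the index is unknown. The data are i.i.d., with a bounded response missing at random, a bounded covariate of fixed dimension $d\ge2$ and a Lipschitz link. The response probability is at least a fixed $\eta\in(0,1)$ given any $k$-dimensional projection of the covariate, and at least $\epsilon\in[0,\eta]$ given the whole covariate. The covariate density is at most $M$, where $M$ exceeds a constant and may be infinite. We show that the minimax mean squared error for the mean has order $\min(1/\epsilon,n)/n$ when $k=1$, and $\min(1/\epsilon,\log M,\log n)/n$ when $2\le k<d$. Single-index NNI with a suitably selected index attains both rates. The logarithmic lower bound comes from an example built on squares of polynomials over a finite field. For every $k<d$, estimators linear in the responses cannot improve on the first rate.

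**KEYWORDS** Imputation; minimax lower bound; nonresponse; overlap; quadratic residues; single index model

## 1. Introduction

Let $(x_i,y_i,a_i)$, $i=1,\ldots,n$, be the values attached to an equally weighted sample from one imputation class. The covariate $x_i\in\mathbb R^d$ is always recorded, and the response $y_i$ is recorded when the indicator $a_i$ equals 1. We estimate the superpopulation mean $\mu=E(y_i)$. Nearest neighbour imputation (NNI) replaces each missing response by that of the closest respondent. Its theory for a scalar covariate was developed by Chen and Shao (2000) and Shao and Wang (2008). For a vector covariate, Shao and Wang (2019) proposed measuring closeness along an estimated index. We work with the following bounded version of their model, in which $\mathbb B$ is the closed unit ball.

(B1) The $(x_i,y_i,a_i)$ are independent and identically distributed (i.i.d.), with $x_i\in\mathbb B$, $0\le y_i\le1$ and $P(a_i=1\mid x_i,y_i)=\pi(x_i)$. Also,
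$$m(x_i)=E(y_i\mid x_i)=g(\beta'x_i),$$
where $\beta$ is an unknown unit vector and $g:[-1,1]\to[0,1]$ is an unknown 1-Lipschitz function.

Shao and Wang (2019) require $\pi$ to be positive, but do not require it to be bounded away from zero. The stronger condition is used, for example, by Yang and Kim (2017) for predictive mean matching. Without it and without a model for $m$, the efficiency bound of Hahn (1998) can be infinite and root-$n$ estimation can fail (Khan & Tamer, 2010). A single index model seems to remove this difficulty, because NNI with the true index uses only $P(a_i=1\mid\beta'x_i)$. Weaker overlap has also been put forward as a benefit of dimension reduction in causal inference (D'Amour, Ding, Feller, Lei, & Sekhon, 2021; Luo, Zhu, & Ghosh, 2017).

The theorem of Shao and Wang (2019), however, concerns a fixed superpopulation and assumes a root-$n$ expansion of the estimated index, their (A8). In their simulation, NNI with the estimated index is nearly as accurate as the oracle that uses $\beta$. We ask how far this comparison can be turned into a guarantee. Since $\beta$ is unknown, we assume overlap in every direction, and more generally in every subspace of a given dimension $k$.

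(B2) For every orthogonal projection $\Pi$ of rank $k$,
$$\pi_\Pi(x_i)=P(a_i=1\mid\Pi x_i)\ge\eta\quad\text{almost surely}.$$

Under (B1) and (B2), with a continuously distributed covariate, the oracle has mean squared error $O(1/n)$ for every $k\ge1$. For fixed $d$ and $\eta$, we find the exact order of the minimax risk when $\beta$ is unknown.

- Overlap with $k=1$ does not even identify $\mu$ if $\pi$ may vanish.
- Overlap with $k=2$ and a fixed bound on the covariate density give a uniform root-$n$ rate, with no lower bound on $\pi$.
- If neither the density nor $1/\pi$ has a fixed bound, the minimax risk has order $(\log n)/n$ for all $2\le k<d$. Thus overlap in every hyperplane is not enough to match the oracle.

Mou, Ding, Wainwright, and Bartlett (2023) study minimax risk without overlap for convex classes of regression functions, whereas the class in (B1) is not convex. The closest general results are those of Cai and Low (2004) and Juditsky and Nemirovski (2020) on linear functionals over finite unions of convex sets. They use pairwise comparisons, an idea we borrow, and their bounds carry the logarithm of the number of sets. Cai and Low (2004) also show that this logarithm can be necessary and that linear estimators can be far from optimal. Applied to a net of directions, that approach leads to a factor $\log n$, but does not say whether linear projections in a fixed dimension can force it. We prove that they can, and that a bound on the density removes it.

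Section 2 gives the estimator, the theorems and the proofs of the upper bounds. Section 3 constructs two examples and derives the lower bounds from them.

## 2. Method and theory

For a unit vector $\gamma$, impute each missing $y_j$ by the response of a respondent $l$ minimising $|\gamma'x_l-\gamma'x_j|$. Let $\hat\mu_I(\gamma)$ be the mean of the completed sample, and set it to 0 if there is no respondent. This is the estimator of Shao and Wang (2019). We change only the choice of $\gamma$.

Let $\mathcal G$ be a $1/n$-net of the unit sphere with at most $(3n)^d$ points, and let $\mathcal U=\{-1+j/n:0\le j\le2n\}$. Consider arrays of weights
$$W_i^{\gamma\zeta}=W_i^{\zeta\gamma}\ge0,\qquad \gamma,\zeta\in\mathcal G,$$
that vanish when $a_i=0$. With independent uniform signs $\sigma_i$, define
$$D(W)=\max_{\gamma,\zeta\in\mathcal G,\ u\in\mathcal U}\Big|\frac1n\sum_i(W_i^{\gamma\zeta}-1)I(\gamma'x_i\ge u)\Big|,\qquad
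S^2(W)=E_\sigma\max_{\gamma,\zeta\in\mathcal G}\Big|\frac1n\sum_i\sigma_iW_i^{\gamma\zeta}\Big|^2 .$$
Let $\hat W$ minimise $D^2+S^2$. The criterion is continuous and coercive, and it depends on the data through finitely many indicators. Hence there is a measurable minimiser that depends only on the $(x_i,a_i)$. Trading imbalance against noise in this way is familiar from minimax weighting (Hirshberg & Wager, 2021). Here each set of weights balances two directions, and all sets are chosen together. Put
$$T_{\gamma\zeta}=\frac1n\sum_{i:a_i=1}\hat W_i^{\gamma\zeta}y_i,\qquad
\hat\beta\in\arg\min_{\gamma\in\mathcal G}\ \max_{\zeta\in\mathcal G}|\hat\mu_I(\gamma)-T_{\gamma\zeta}|. \tag{1}$$
Our estimator is $\hat\mu_I(\hat\beta)$. The weights serve only to select the index, so each imputed value is still the response of one donor. The construction shows what is attainable, and we make no claim about its computational cost.

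We need one more assumption.

(B3) The covariate has a Lebesgue density $f\le M$, and $\pi\ge\epsilon$.

The values $M=\infty$ and $\epsilon=0$ are allowed, with $1/0=\infty$. Let $\mathcal M_k=\mathcal M_k(\epsilon,M)$ be the set of distributions satisfying (B1)–(B3). These sets decrease as $k$ increases. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\eta$ and may change from line to line.

**Theorem 1:** *Fix $d\ge2$ and $0<\eta<1$. There is $M_0=M_0(d,\eta)\ge2$ such that the following holds for all $n\ge2$, $0\le\epsilon\le\eta$ and $M_0\le M\le\infty$. Let*
$$\rho_k=\begin{cases}\min(1/\epsilon,\ n),&k=1,\\ \min(1/\epsilon,\ \log M,\ \log n),&2\le k\le d-1,\\ 1,&k=d.\end{cases}$$
*Then*
$$\frac{c\rho_k}{n}\le\inf_T\sup_{\mathcal M_k}E(T-\mu)^2\le\sup_{\mathcal M_k}E\{\hat\mu_I(\hat\beta)-\mu\}^2\le\frac{C\rho_k}{n},$$
*where the infimum is over all estimators. The lower bound holds even if $f$ and $\pi$ are known. In every case the oracle satisfies $\sup_{\mathcal M_k}E\{\hat\mu_I(\beta)-\mu\}^2\le C/n$.*

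The rule (1) does not use $k$, $\eta$, $\epsilon$ or $M$, but it does use the responses. This cannot be avoided. Call an estimator *linear* if it equals $b_0+\sum_ib_ia_iy_i$, with coefficients depending only on the covariates, the response indicators, $f$ and $\pi$. Inverse probability weighting, calibration and multivariate NNI are linear, and so is NNI on any index chosen without the responses.

**Theorem 2:** *Under the conditions of Theorem 1, for $1\le k\le d-1$, every linear estimator $T$ satisfies*
$$\sup_{\mathcal M_k}E(T-\mu)^2\ge\frac{c\min(1/\epsilon,n)}{n}.$$

For instance, take $d\ge3$, $k=2$, $\epsilon=0$ and a fixed finite $M\ge M_0$. Then $\hat\mu_I(\hat\beta)$ is uniformly root-$n$ consistent, while no linear estimator is uniformly consistent.

The upper bounds rest on two lemmas. The first includes the assertion about the oracle.

**Lemma 1:** *Under any distribution in $\mathcal M_1$, every nonrandom unit vector $\gamma$ satisfies*
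$$E\{\hat\mu_I(\gamma)-\mu\}^2\le C(n^{-1}+|\gamma-\beta|^2).$$

**Proof:** There is no respondent with probability at most $(1-\eta)^n\le C/n$, so we may restrict attention to the complementary event. Label the units so that the values $t_i=\gamma'x_i$, which are almost surely distinct, increase. Let $L_i$ be one plus the total length of the runs of nonrespondents immediately to the left and right of unit $i$. Given the $t_j$, the $a_j$ are independent with success probabilities at least $\eta$. Hence $E(L_i^2\mid t_1,\ldots,t_n)\le C$.

Let $l(j)$ be the donor of unit $j$, with $l(j)=j$ for respondents. Then $K_i=\#\{j:l(j)=i\}\le L_i$, and
$$\hat\mu_I(\gamma)-\mu=\frac1n\sum_i\{m(x_i)-\mu\}+\frac1n\sum_iK_i\{y_i-m(x_i)\}+\frac1n\sum_j\{m(x_{l(j)})-m(x_j)\}.$$
The first two terms have second moments at most $C/n$. For the second, condition on all covariates and response indicators. At most $L_i$ donor–recipient pairs straddle the gap $(t_i,t_{i+1})$. The third term is therefore bounded in absolute value by
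$$2|\gamma-\beta|+\frac1n\sum_{i<n}L_i(t_{i+1}-t_i).$$
The gaps sum to at most 2, so the conditional Minkowski inequality completes the proof. ■

We use three facts from van der Vaart and Wellner (1996). Write $\mathbb G_n$ for the empirical process.

(E1) A uniformly bounded VC-subgraph class has $L^2(\nu)$ covering numbers at most $(C/\delta)^C$, $0<\delta\le1$, for every probability measure $\nu$. Here $C$ depends only on the bound and the VC index (Theorem 2.6.7). Indicators of half-spaces form such a class. So does a fixed bounded monotone function applied to a finite-dimensional space of functions (Lemmas 2.6.15 and 2.6.18).

(E2) For a fixed square integrable function $w$, $E\sup_{\gamma,u}|\mathbb G_n\{wI(\gamma'x\ge u)\}|^2\le CE(w^2)$ (Theorem 2.14.1).

(E3) For $N$ centred functions $h$ with $|h|\le b$ and $E(h^2)\le\delta^2$, the $L^2$ norm of $\max_h|\mathbb G_nh|$ is at most $C\{\delta\sqrt{\log 2N}+bn^{-1/2}\log 2N\}$ (Lemmas 2.2.9 and 2.2.10).

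The next lemma explains why $\log M$ can replace $\log n$. It needs no smoothness of $f$ or $\pi$.

**Lemma 2:** *Let $d\ge3$ and $f\le M$, where $2\le M<\infty$. For $0<\delta\le1$, the functions $\pi_\Pi$, with $\Pi$ of rank 2, can be covered by $(CM/\delta)^C$ balls of radius $\delta$ in $L^2(f\,dx)$.*

**Proof:** Let $r=\pi f$. Take a smooth compactly supported function $\psi$ on $[0,\infty)$ that equals 1 on $[0,2]$. For $h\in\{f,r\}$, put
$$h_\Pi(x)=\int_{\ker\Pi}h(x+z)\psi(|z|)\,dz .$$
For $x\in\mathbb B$ the cutoff has no effect. Thus $f_\Pi(x)$ is the density of the projected covariate at $\Pi x$, and $\pi_\Pi=r_\Pi/f_\Pi$ almost surely.

The Fourier transform of $h_\Pi$ is $\hat h(\xi)\Psi(|\xi-\Pi\xi|)$, where $\Psi(|\cdot|)$ is the Fourier transform of $\psi(|\cdot|)$ on $\mathbb R^{d-2}$. The real function $\Psi$ has an integrable derivative, so it is a difference of two bounded monotone functions. Moreover, $|\xi-\Pi\xi|^2$ lies in the finite-dimensional space of quadratic forms. By (E1), as in Nolan and Pollard (1987), the multipliers $\Psi(|\xi-\Pi\xi|)$ have polynomial covering numbers in $L^2(\nu)$, uniformly in $\nu$.

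Take $\nu$ proportional to $(|\hat f|^2+|\hat r|^2)\,d\xi$. Since $\int(f^2+r^2)\le2M$, Plancherel's theorem shows that, for $0<\tau\le1$, the projections can be divided into at most $(CM/\tau)^C$ groups within which
$$\|f_\Pi-f_{\Pi^*}\|_{L^2(dx)}+\|r_\Pi-r_{\Pi^*}\|_{L^2(dx)}\le\tau .$$
We have
$$|\pi_\Pi-\pi_{\Pi^*}|\le\frac{|f_\Pi-f_{\Pi^*}|+|r_\Pi-r_{\Pi^*}|}{f_\Pi}.$$
Also $P\{f_\Pi(x_i)\le s\}\le4s$, because $\Pi x_i$ lies in a unit disc. Within a group, therefore,
$$\int(\pi_\Pi-\pi_{\Pi^*})^2f\le4s+M\tau^2/s^2 .$$
The choice $s=\delta^2$, $\tau=\delta^3/\sqrt M$ makes this $5\delta^2$. Rescaling $\delta$ gives the result. ■

**Proof of the upper bound in Theorem 1:** Choose a nonrandom $\gamma_0\in\mathcal G$ with $|\gamma_0-\beta|\le1/n$, and let $Z=\max_\zeta|T_{\gamma_0\zeta}-\mu|$. By (1) and the symmetry of $T_{\gamma\zeta}$,
$$\begin{aligned}|\hat\mu_I(\hat\beta)-\mu|&\le|\hat\mu_I(\hat\beta)-T_{\hat\beta\gamma_0}|+Z\\&\le\max_\zeta|\hat\mu_I(\gamma_0)-T_{\gamma_0\zeta}|+Z\le|\hat\mu_I(\gamma_0)-\mu|+2Z.\end{aligned} \tag{2}$$
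Write
$$T_{\gamma_0\zeta}-\mu=\frac1n\sum_i\hat W_i^{\gamma_0\zeta}\{y_i-m(x_i)\}+\frac1n\sum_i(\hat W_i^{\gamma_0\zeta}-1)m(x_i)+\frac1n\sum_i\{m(x_i)-\mu\}.$$
Given the covariates and response indicators, the residuals are independent, centred and bounded by 1. By symmetrisation and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4), the maximum over $\zeta$ of the squared first term has conditional expectation at most $4S^2(\hat W)$.

Rounding $\gamma_0'x$ down to the grid $\mathcal U$ approximates $m(x)$ to within $2/n$ by a function $\sum_uc_uI(\gamma_0'x\ge u)$ with $\sum_u|c_u|\le3$. Taking $u=-1$ in the definition of $D$ gives $n^{-1}\sum_i|\hat W_i^{\gamma_0\zeta}-1|\le2+D(\hat W)$. The second term is thus at most $4D(\hat W)+4/n$ in absolute value. Lemma 1, (2) and the minimality of $\hat W$ now give, for any admissible random array $W$,
$$E\{\hat\mu_I(\hat\beta)-\mu\}^2\le C/n+CE\{D^2(W)+S^2(W)\}. \tag{3}$$

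If $\epsilon>0$, take $W_i^{\gamma\zeta}=a_i/\pi(x_i)$. These weights have conditional mean 1 and second moment at most $1/\epsilon$. By (E2), the right side of (3) is at most $C/(n\epsilon)$. The risk is also at most 1, which settles the case $k=1$. When $k=d$, the same argument applies with $\eta$ in place of $\epsilon$.

Let $2\le k<d$ and $L=\min(\log M,\log n)\ge\log2$. For each unordered pair $\{\gamma,\zeta\}$, choose a projection $\Pi$ of rank 2 whose range contains both vectors, and take $W_i^{\gamma\zeta}=a_i/\pi_\Pi(x_i)$. The maxima in $D$ and $S$ then run over at most $n^C$ functions of the forms
$$\{a/\pi_\Pi(x)-1\}I(\gamma'x\ge u)\qquad\text{and}\qquad\sigma a/\pi_\Pi(x).$$
These functions are bounded by $1/\eta$. They are centred, the first because $\gamma'x$ is a function of $\Pi x$. The logarithm of their $L^2$ covering number at radius $\delta\le1$ is at most $C\{L+\log(1/\delta)\}$. This follows from Lemma 2, (E1) and $\pi_\Pi\ge\eta$ when $M\le n$, and from counting when $M>n$.

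Chain along nets of radii $2^{-j}$, $0\le j\le\lceil\log_2n\rceil$, chosen within the class. Apply (E3) to the first net, to the links at each level and to the final remainder. This gives
$$\sqrt n\,[E\{D^2(W)+S^2(W)\}]^{1/2}\le C\sum_{j\ge0}2^{-j}\sqrt{L+j}+\frac{C(\log n)^2}{\sqrt n}\le C\sqrt L .$$
Hence (3) is at most $CL/n$. Together with the bound $C/(n\epsilon)$, this proves the assertion. ■

## 3. Examples and lower bounds

Call two smooth probability densities $q_0,q_1$ supported in $\mathbb B$ a *$(k,A)$-pair* if, for every $\Pi$ of rank $k$, the law of $\Pi x$ under $q_0$ is at most $A$ times its law under $q_1$. Given such a pair, put $\kappa=A\eta/(1-\eta)$ and
$$f=\frac{q_0+\kappa q_1}{1+\kappa},\qquad \pi f=\frac{\epsilon q_0+\kappa q_1}{1+\kappa}. \tag{4}$$
Units drawn from $q_1$ always respond, and units drawn from $q_0$ respond with probability $\epsilon$. Thus $\pi\ge\epsilon$ and $\pi_\Pi\ge\kappa/(A+\kappa)=\eta$, so (B2) holds.

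All responses below are Bernoulli given the covariate. We use the following form of the standard second moment method.

**Lemma 3:** *Fix $f$ and $\pi$. Let $m_0,\ldots,m_N$ be regression functions with values in $[0,1]$, and suppose that $1/4\le m_0\le3/4$. Suppose also that $\int(m_t-m_0)f\ge\Delta>0$ for $1\le t\le N$, and that*
$$\frac1{N^2}\sum_{s,t=1}^N\exp\Big\{n\int\frac{(m_s-m_0)(m_t-m_0)}{m_0(1-m_0)}\,\pi f\Big\}\le B. \tag{5}$$
*Then every estimator has mean squared error at least $\Delta^2/(16B)$ under one of $m_0,\ldots,m_N$.*

**Proof:** For one observed unit, the likelihood ratio of $m_t$ to $m_0$ is $1+a(y-m_0)(m_t-m_0)/\{m_0(1-m_0)\}$. Let $P_0$ be the law of the data under $m_0$, and let $\bar P$ be the average of the other $N$ laws. By (5), $d\bar P/dP_0$ has second moment at most $B$. In particular $B\ge1$.

For the event $\mathcal E=\{T\ge\int m_0f+\Delta/2\}$, the Cauchy–Schwarz inequality gives $\bar P(\mathcal E)^2\le BP_0(\mathcal E)$. Hence either $P_0(\mathcal E)\ge1/(4B)$ or $\bar P(\mathcal E^c)\ge1/2$. Each alternative yields the bound. ■

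Take $f$ uniform, $\pi=1$, $m_0=1/2$ and $m_1=(1+n^{-1/2})/2$. For $M_0$ large enough, Lemma 3 gives the lower bound $c/n$ for every $k$. This settles the case $k=d$.

### 3.1. An additive example

Dong and Ma (2022) observe that overlap of the coordinate marginals does not determine an additive function outside the observed support. Our first example produces this obstruction while keeping overlap in all subspaces of a given dimension. Write $x^{(j)}$ for the $j$th coordinate of $x$.

**Lemma 4:** *For $2\le r\le d$, there are an $(r-1,A)$-pair $q_0,q_1$, with $A<\infty$, and smooth functions $\psi_j:\mathbb R\to[0,1]$ such that*
$$R(x)=1-\sum_{j=1}^r\psi_j(x^{(j)})$$
*equals 1 on the support of $q_0$ and 0 on the support of $q_1$.*

**Proof:** Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to 1 near 0. Put
$$S_j=\{3ir^j:0\le i<r\},\qquad\psi_j(t)=\sum_{s\in S_j}\psi(\log|t|-s),\qquad\psi_j(0)=0 .$$
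Then $R=1$ near the origin. Differences of elements of $S_j$ are multiples of 3, and no nonzero difference occurs for two values of $j$.

Let $u$ be a unit vector in $\mathbb R^r\times\{0\}$, and choose $j$ with $u^{(j)}\ne0$. Consider the $r$ points $e^su/|u^{(j)}|$, $s\in S_j$. Near each of them, $\psi_j(x^{(j)})=1$. For $l\ne j$, at most one of these points has its $l$th coordinate in the support of $\psi_l$. Otherwise a nonzero difference in $S_j$ would be within 2 of a difference in $S_l$, which is impossible. There are only $r-1$ such indices $l$, so $R$ vanishes near one of the $r$ points.

By compactness of the sphere, there are $\varrho>0$ and a bounded set $\Gamma$, meeting every line through the origin in $\mathbb R^r\times\{0\}$, such that $R=0$ within distance $2\varrho$ of $\Gamma$ and $R=1$ within distance $\varrho$ of the origin. After rescaling $x$, these neighbourhoods lie in $\mathbb B$.

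Take $q_0$ supported within $\varrho$ of the origin. Take $q_1$ supported within $2\varrho$ of $\Gamma$ and bounded away from zero within $\varrho$ of $\Gamma$. Then, for some $A$, $q_0(\cdot-z)\le Aq_1$ for all $z\in\Gamma$. The kernel of a projection $\Pi$ of rank $r-1$ contains a line of $\mathbb R^r\times\{0\}$, and hence a point $z\in\Gamma$. Translation by $z$ leaves the law of $\Pi x$ unchanged, so $q_0,q_1$ is an $(r-1,A)$-pair. ■

Enlarge $M_0$ so that it bounds these densities for $r=2$ and $r=d$. Under (4),
$$\int Rf=\frac1{1+\kappa},\qquad\int R^2\pi f\le\epsilon. \tag{6}$$
In the next two proofs, $\delta=c\,(\rho_1/n)^{1/2}$, with $c$ so small that all the links are 1-Lipschitz with values in $[1/4,3/4]$. Note that $n\delta^2\epsilon\le c^2$.

**Proof of the lower bound in Theorem 1 for $k=1$:** Take $r=2$ and
$$m_0=\tfrac12+\delta\psi_2(x^{(2)}),\qquad m_1=\tfrac12+\delta\{1-\psi_1(x^{(1)})\}.$$
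Both satisfy (B1), and $m_1-m_0=\delta R$. By (6), Lemma 3 applies with $\Delta=\delta/(1+\kappa)$ and $B\le C$. ■

When $\epsilon=0$, these two populations give the same law to the observed data and have different means. Thus $\mu$ is not identified in $\mathcal M_1(0,M)$.

**Proof of Theorem 2:** Take $r=d$, $m_0=1/2$ and $m_j=1/2+\delta\{1-d\psi_j(x^{(j)})\}$ for $1\le j\le d$. These populations belong to $\mathcal M_{d-1}$. The average of $m_1,\ldots,m_d$ is $\bar m=1/2+\delta R$.

Given the covariates and response indicators, the bias of a linear estimator is affine in the regression function. Its variance lies between $\frac3{16}\sum_ia_ib_i^2$ and $\frac14\sum_ia_ib_i^2$. By convexity, its risk under $\bar m$ is at most $4/3$ times its largest risk under $m_1,\ldots,m_d$. Lemma 3 does not require a single index structure, so by (6) it applies to $m_0$ and $\bar m$. This gives the bound $c\delta^2$. ■

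### 3.2. An example from quadratic residues

For the logarithmic bound we need many nearly uncorrelated single index functions, each of which distinguishes $q_0$ from $q_1$. At the same time, no proper projection may separate the two distributions by more than a constant factor. We first solve the corresponding problem over the field $\mathbb F_p$, where $p\ge5$ is prime.

Let $J=4d+1$, and identify $\mathbb F_p^J$ with the polynomials $z$ of degree at most $4d$. Let $\nu_1$ be the uniform law on this space. Let $\nu_0$ be the law of $z=b^2$, where $b$ is uniform among the irreducible polynomials of degree $2d$, not necessarily monic. Under $\nu_0$, each of the $p$ linear forms $z\mapsto z(t)$, $t\in\mathbb F_p$, takes only nonzero square values. Nevertheless, the joint law of any $d$ linear forms is at most a constant times its law under $\nu_1$.

**Lemma 5:** *There is $A_1=A_1(d)\ge1$ such that, for $1\le j\le d$, all linearly independent linear forms $\ell_1,\ldots,\ell_j$ and all $c_1,\ldots,c_j\in\mathbb F_p$,*
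$$\nu_0\{z:\ell_1(z)=c_1,\ldots,\ell_j(z)=c_j\}\le A_1p^{-j}.$$

**Proof:** Let $\mathcal V$ be the space of polynomials of degree at most $2d$. By Gauss's formula, it contains at least $(p-1)(p^{2d}-2p^d)/(2d)\ge p^{2d+1}/(8d)$ irreducible polynomials of degree $2d$. We count those that solve the $j$ quadratic equations $\ell_i(b^2)=c_i$. The differential of this system at $b$ is $h\mapsto(2\ell_i(bh))_{i\le j}$, $h\in\mathcal V$.

Consider first the solutions at which the differential has rank $j$. Choose a nonvanishing minor of the Jacobian and fix the other $2d+1-j$ coefficients of $b$. By Bézout's inequality (Heintz, 1983), $j$ equations of degree at most 2 in $j$ unknowns have at most $2^j$ solutions with nonsingular Jacobian. Hence there are at most $\binom{2d+1}{j}2^jp^{2d+1-j}$ solutions of this kind.

At any other solution, some nonzero $\ell$ in the span of the $\ell_i$ vanishes on $b\mathcal V$. If $b_1$ and $b_2$ are nonproportional irreducible polynomials of degree $2d$, then $b_1\mathcal V\cap b_2\mathcal V$ is spanned by $b_1b_2$. Thus $b_1\mathcal V+b_2\mathcal V$ has dimension $4d+1$ and is the whole space. Each $\ell$, up to a scalar factor, therefore accounts for at most $p-1$ irreducible $b$ of degree $2d$. There are $(p^j-1)/(p-1)$ such $\ell$, giving fewer than $p^j\le p^{2d+1-j}$ further solutions. Dividing the total by $p^{2d+1}/(8d)$ proves the lemma. ■

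We now transfer this example to $\mathbb R^d$, where all real projections must be controlled.

**Lemma 6:** *There are $A$, $p_0$ and $C_1\ge1$, depending only on $d$, with the following property. For each prime $p\ge p_0$ there are a $(d-1,A)$-pair $q_0,q_1\le p^{C_1}$ and functions $h_t(x)=g_t(\beta_t'x)$, $t\in\mathbb F_p$, where $|\beta_t|=1$, $|g_t|\le1$ and $g_t$ is smooth and $p^{C_1}$-Lipschitz, such that*
$$\int h_tq_0=1+O(1/p),\qquad\int h_tq_1=O(1/p),\qquad\int h_sh_tq_1=O(1/p)\quad(s\ne t). \tag{7}$$
*The implied constants depend only on $d$.*

**Proof:** All constants in this proof depend only on $d$.

*Step 1: smoothing on a torus.* Let $\xi_0,\ldots,\xi_J$ be independent variables on $\mathbb R/\mathbb Z$ whose density is the Fejér kernel of degree $H=p^3$. This density is at most $H+1$, and it gives probability at most $1/(2Hs)$ to the points farther than $s$ from 0. For $j=0,1$, let $F_j$ be the density on $(\mathbb R/\mathbb Z)^J$ of
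$$\theta=z/p+(\xi_1,\ldots,\xi_J),$$
where $z\sim\nu_j$ is independent of the $\xi_i$.

Let $\chi$ be the Legendre symbol modulo $p$, and put $G(s)=E\chi(\lfloor p(s+\xi_0)+1/2\rfloor)$. This is a trigonometric polynomial of degree at most $H$, bounded by 1. Let $v_t\in\{0,\ldots,p-1\}^J$ be congruent to $(1,t,\ldots,t^{4d})$ modulo $p$, and put $G_t(\theta)=G(v_t'\theta)$.

With probability $1-O(1/p)$, all the $\xi_i$ are within $1/(4Jp^2)$ of 0. In that case $v_t'\theta+\xi_0$ is within $1/(4p)$ of $z(t)/p$ modulo 1. Hence $E|G_t(\theta)-\chi(z(t))|=O(1/p)$ under either law. Under $\nu_0$, $\chi(z(t))=1$. Under $\nu_1$, $z(s)$ and $z(t)$ are independent and uniform for $s\ne t$. Therefore
$$\int G_tF_0=1+O(1/p),\qquad\int G_tF_1=O(1/p),\qquad\int G_sG_tF_1=O(1/p)\quad(s\ne t). \tag{8}$$

Let $\mathcal Z$ be the set of nonzero $v\in\mathbb Z^J$ with $|v|_\infty\le3p^4$. The functions $F_0$, $F_1$ and the integrands in (8) have frequencies in $\mathcal Z\cup\{0\}$, and their Fourier coefficients have modulus at most 1.

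*Step 2: frequencies in general position.* We choose an integer $d\times J$ matrix $\Omega$ such that
$$\det(\Omega w_1,\ldots,\Omega w_d)\ne0$$
for all linearly independent $w_1,\ldots,w_d\in\mathcal Z$. The product of these determinants is a nonzero polynomial in the entries of $\Omega$, of degree at most $d|\mathcal Z|^d$. It is therefore nonzero at some matrix with integer entries in $[0,d|\mathcal Z|^d]$. Every $v\in\mathcal Z$ belongs to an independent $d$-tuple in $\mathcal Z$. Thus $1\le|\Omega v|\le B_0$ on $\mathcal Z$, for some $B_0\le p^C$.

Put $\tau=(\sqrt dB_0)^{-d}$. For each unit vector $u\in\mathbb R^d$,
$$V_u=\operatorname{span}\{v\in\mathcal Z:|u'\Omega v|<\tau\}\quad\text{has dimension at most }d-1. \tag{9}$$
Otherwise one of the nonsingular integer matrices above would have a singular value below $\sqrt d\tau$ and all singular values at most $\sqrt dB_0$. Its determinant would then have absolute value less than 1.

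*Step 3: the densities.* Let $\lambda=p|\mathcal Z|/\tau\le p^C$. Fix a smooth probability density $\phi$ supported in $\{|x|\le1/4\}$. Fix another, $\phi_+$, supported in $\mathbb B$ and bounded away from zero on $\{|x|\le1/2\}$. Define
$$\tilde q_0(x)=\phi(x)F_0(\lambda\Omega'x),\qquad\tilde q_1(x)=\phi(x)F_1(\lambda\Omega'x)+\phi_+(x)/p,\qquad h_t(x)=G_t(\lambda\Omega'x).$$

Let $Q$ be a trigonometric polynomial with frequencies in $\mathcal Z\cup\{0\}$ and coefficients of modulus at most 1. Integrating each nonconstant term by parts, and using $|\Omega v|\ge1$, gives
$$\int\phi(x)Q(\lambda\Omega'x)\,dx=\int Q+O(|\mathcal Z|/\lambda)=\int Q+O(1/p).$$
Hence each $\tilde q_j$ has mass $1+O(1/p)$. Let $q_j$ be its normalisation. For large $p$, (7) follows from (8), and $q_j\le p^C$. The function $h_t$ has index $\beta_t=\Omega v_t/|\Omega v_t|$, and its link has Lipschitz constant at most $CH\lambda B_0\le p^C$.

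*Step 4: overlap.* It remains to prove that the integral of $q_0$ over any line is at most a constant times that of $q_1$. Let the line have direction $u$, and put $\Lambda=V_u\cap\mathbb Z^J$. For a trigonometric polynomial $Q$, let $Q^\Lambda$ be the sum of its terms with frequencies in $\Lambda$. Equivalently, $Q^\Lambda$ is the average of the translates of $Q$ by the compact subgroup annihilating $\Lambda$. The operation $Q\mapsto Q^\Lambda$ therefore preserves inequalities.

By (9), the reduction of $\Lambda$ modulo $p$ is a space of linear forms of dimension at most $d-1$. Let $\bar\nu_0$ be the average of the translates of $\nu_0$ by their common kernel. Lemma 5 gives $\bar\nu_0\le A_1\nu_1$. Hence the density $\bar F_0$ obtained from $\bar\nu_0$ as in Step 1 satisfies $\bar F_0\le A_1F_1$. The averaging does not change Fourier coefficients at frequencies in $\Lambda$, so
$$F_0^\Lambda=\bar F_0^\Lambda\le A_1F_1^\Lambda .$$

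Every $v\in\mathcal Z\setminus\Lambda$ has $|u'\Omega v|\ge\tau$. By integration by parts along the line, replacing $F_j$ by $F_j^\Lambda$ changes the line integral of $\phi(x)F_j(\lambda\Omega'x)$ by $O\{|\mathcal Z|/(\lambda\tau)\}=O(1/p)$, uniformly over all lines. Consequently,
$$\int_{\rm line}\tilde q_0\le A_1\int_{\rm line}\tilde q_1+C/p .$$
If the line misses the support of $\phi$, the left side is zero. Otherwise $\int_{\rm line}\tilde q_1\ge p^{-1}\int_{\rm line}\phi_+\ge c/p$, which absorbs the error term. Normalising completes the proof. ■

**Proof of the lower bound in Theorem 1 for $2\le k<d$:** It suffices to treat $k=d-1$. Use (4) with the pair in Lemma 6. By (7), we may enlarge $p_0\ge5$, depending on $d$ and $\eta$, so that $\int h_tf\ge1/\{2(1+\kappa)\}$ for $p\ge p_0$.

Let $L=\min(\log M,\log n)$ and $X=\min(M,n^{1/4})^{1/C_1}$. If $X<2p_0$, then $L\le C$ and the bound $c/n$ suffices. Otherwise Bertrand's postulate provides a prime $p\in[X/2,X]$. For this prime, $f\le M$ and $\log p\ge cL$. Set
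$$n\delta^2=\min(1/\epsilon,\log p).$$
We apply Lemma 3 to the constant regression function $1/2$ and the $p$ alternatives $(1+\delta h_t)/2$. All of these satisfy (B1), since $\delta p^{C_1}\le(p/n)^{1/2}n^{1/4}\le1$. We may take $\Delta=\delta/\{4(1+\kappa)\}$.

By (4) and (7), $\int h_sh_t\pi f\le\epsilon+C/p$ for $s\ne t$, while $\int h_t^2\pi f\le1$. The left side of (5) is therefore at most
$$p^{-1}e^{n\delta^2}+e^{n\delta^2(\epsilon+C/p)}\le1+e^{1+C}.$$
Lemma 3 gives the lower bound $c\delta^2\ge c\min(1/\epsilon,L)/n$. ■

When $\epsilon>0$, both examples have smooth densities, smooth links and a smooth positive version of $\pi$. They therefore satisfy conditions (A1) and (A4)–(A6) of Shao and Wang (2019).

The covariate distribution need not change with $n$ for the oracle to be out of reach. Fix a large prime $p$ and take $\epsilon=1/\log p$ in (4). This gives a single pair $(f,\pi)$, with $\pi$ bounded away from zero and response probability at least $\eta$ given any proper projection. For all large $n$, the last proof shows that every estimator has mean squared error at least $c(\log p)/n$ under some single index regression function. By Lemma 1, the oracle's is at most $C/n$ under all of them. Since $c$ and $C$ do not depend on $p$, the ratio of these worst-case risks can be made arbitrarily large.
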